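# ERROR PROPAGATION AND FAILURE OF BACKWARD STABILITY IN THE PERTURBED TWO-SIDED LANCZOS PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse conjugate direction methods driven by $k$ steps of the two-sided Lanczos process, for arbitrary matrices and worst-case local errors of size $\epsilon$. Near-breakdown is excluded by bounds that are polynomial in $k$. When these bounds are $k^{10}$ or a higher fixed power, the precision needed for stability in Broyden's sense is shown to be of exact order $\sqrt k\log k$ digits. The same precision gives backward stability in Greenbaum's sense. Logarithmic precision, which suffices for symmetric matrices, does not. Local errors $\epsilon=\exp(-ck^{1/3})$ can produce coefficients that are exact for no matrix within $ck^{-2/3}$ of a direct sum of copies of the given matrix, even if the product of the norms of the starting vectors may be as large as $1/\epsilon$.

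*Key words and phrases:* Backward error analysis, conjugate direction methods, two-sided Lanczos process, loss of conjugacy.

## 1. Introduction

Consider the linear system

$$Ax=b \tag{1.1}$$

with a nonsingular real or complex $n\times n$ matrix $A$. Norms are Euclidean or spectral, and $T$ denotes transposition without conjugation. The conjugate direction methods of Stewart (1973) and the ABS methods of Abaffy *et al.* (1984) can be written as

$$x_j=x_{j-1}-p_jv_j^T(Ax_{j-1}-b)\qquad(v_j^TAp_j=1).$$

Put $w_j=A^Tv_j$ and $P_j=p_jw_j^T$. An error in $x_{j-1}$ reaches $x_l$ multiplied by

$$Q_{l,j}=(I-P_l)\cdots(I-P_j). \tag{1.2}$$

Broyden (1974, 1985) used this amplification to measure stability. For exactly conjugate directions, Galantai (1991) bounded the amplification in the final iterate by the product of the condition numbers of $A$ and $[v_1,\dots,v_n]$. He also noted that errors in the recursion which generates the directions are harder to control, because that recursion is nonlinear.

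We treat such errors for the two-sided Lanczos process, which also underlies BiCG and QMR. A *run* of length $k$ with parameters $(M,\epsilon)$ consists of vectors $p_j,w_j$ $(1\le j\le k+1)$ and coefficients $\alpha_j,\beta_j,\gamma_j$ $(1\le j\le k)$ such that

$$\begin{aligned}Ap_j&=\gamma_{j-1}p_{j-1}+\alpha_jp_j+\beta_jp_{j+1}+f_j,\\ A^Tw_j&=\beta_{j-1}w_{j-1}+\alpha_jw_j+\gamma_jw_{j+1}+g_j\end{aligned}\qquad(j=1,\dots,k), \tag{1.3}$$

$$w_j^Tp_j=1,\qquad \|f_j\|,\ \|g_j\|,\ |w_j^Tp_{j+1}|,\ |w_{j+1}^Tp_j|\le\epsilon, \tag{1.4}$$

$$\|A\|,\ \|p_j\|,\ \|w_j\|,\ |\alpha_j|,\ |\beta_j|^{\pm1},\ |\gamma_j|^{\pm1}\le M. \tag{1.5}$$

Terms with index zero in (1.3) are omitted. Conditions (1.3) and (1.4) are the usual description of local rounding errors (cf. Bai (1994)). They imply $|\alpha_j-w_j^TAp_j|\le3M\epsilon$. Condition (1.5) excludes near-breakdown. Conjugacy between distant directions may be lost completely.

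An *exact model* of a run consists of a matrix

$$\hat A=\operatorname{diag}(A,\dots,A)+E,$$

with any finite number of copies of $A$, and vectors with $\hat w_i^T\hat p_j=\delta_{ij}$ which satisfy (1.3) for $\hat A$, with the same coefficients and no errors. We call $\|E\|$ its backward error.

For symmetric matrices Greenbaum (1989), building on Paige (1980), proved that the computed coefficients are exact for a larger matrix with eigenvalues close to those of $A$. The distance is at most a fixed power of $\epsilon$ times a polynomial in $k$ and $n$, so logarithmically many digits suffice. Chen (2026) obtained a symmetric model of the form above.

For the two-sided process, Bai (1994) related loss of biorthogonality to the convergence of well-conditioned Ritz values. Tong and Ye (2000) bounded BiCG residuals in terms of quantities generated by the computation. The closest earlier result is that of Paige *et al.* (2014). They embed a perturbed process in an exact one for an augmented matrix, but do not obtain a priori bounds for the perturbation like those of the symmetric case.

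We prove three results. Write $\epsilon=M^{-t}$.

1. If $M\ge\max(k,6)$ and $t\ge4$, every run satisfies $\|Q_{l,j}\|\le M^{O(1+k/t)}$ and has an exact model with backward error $M^{O(1+k/t)}\epsilon$ (Theorem 2.1). No assumption on the eigenvalues or eigenvectors of $A$ is needed.
2. If $M\ge k^{10}$ and $4\le t\le k/12$, the order $k/t$ of the exponent is attained by complex examples, both for the error matrices and for the size of the vectors in any model with $\|E\|\le1/M$ (Theorem 3.1). The critical precision is then of order $t=\sqrt k$.
3. Greenbaum's theorem does not extend to arbitrary matrices. For large $k$ there are real runs with $M=k^2$ and $\epsilon=\exp(-ck^{1/3})$ for which every exact model with $\|\hat p_1\|\|\hat w_1\|\le1/\epsilon$ has backward error above $ck^{-2/3}$ (Theorem 4.1).

The lower bounds concern the error model (1.3)–(1.5). We do not claim that a particular rounding rule produces the errors in our examples.

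## 2. Backward error analysis of the perturbed process

In this section $M\ge\max(k,6)$ and $\epsilon=M^{-t}$ with $t\ge4$. Put

$$K=M^{5+32k/t},\qquad S_j(\zeta)=I+(\zeta-1)P_j .$$

First we show that the loss of conjugacy needs a number of steps proportional to $t$. The recurrence in the proof is the standard one (cf. Bai (1994)).

LEMMA 2.1. *If $j\ne l$, then $|w_j^Tp_l|\le M^{4|l-j|}\epsilon$.*

PROOF. By symmetry we may take $l>j$. Let $c_{jl}=\beta_j\cdots\beta_{l-1}w_j^Tp_l$, with $c_{jj}=1$ and $c_{0l}=0$. Evaluating $w_j^TAp_l$ by both relations (1.3) gives, for $j<l\le k$,

$$\begin{aligned}c_{j,l+1}-c_{j-1,l}={}&(\alpha_j-\alpha_l)c_{jl}+\beta_j\gamma_jc_{j+1,l}-\beta_{l-1}\gamma_{l-1}c_{j,l-1}\\&+\beta_j\cdots\beta_{l-1}(g_j^Tp_l-w_j^Tf_l).\end{aligned}$$

For $l=j+1$ the second and third terms on the right cancel. Set $c_0=0$ and $c_d=\max_j|c_{j,j+d}|$ for $d\ge1$. Summation along a diagonal yields

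$$c_{d+1}\le k\,(2Mc_d+2M^2c_{d-1}+2M^{d+1}\epsilon).$$

Since $c_1\le M\epsilon$, induction gives $c_d\le M^{3d}\epsilon$. Division by $\beta_j\cdots\beta_{l-1}$ completes the proof. ∎

LEMMA 2.2. *If $|\zeta-1|\le2$ and $1\le j\le l\le k$, then $S_j(\zeta)\cdots S_l(\zeta)$ and $S_l(\zeta)\cdots S_j(\zeta)$ have norm at most $K$.*

PROOF. Let $\mu=\zeta-1$, $P=[p_j,\dots,p_l]$ and $W=[w_j,\dots,w_l]$. If $U$ is the strictly upper triangular part of $W^TP$, expansion of the product gives

$$S_j\cdots S_l=I+\mu P(I-\mu U)^{-1}W^T.$$

Write $U=U_0+U_1$, where $U_0$ contains the entries at distance at most $t/8$ from the diagonal. By Lemma 2.1 these entries are at most $M^{-2}$ in modulus. Hence $\|U_0\|\le1/6$, while $\|U_1\|\le M^3$.

The matrix $X=(I-\mu U_0)^{-1}\mu U_1$ has norm at most $3M^3\le M^4$. Its nonzero entries lie more than $t/8$ places above the diagonal, so $X^i=0$ for $i>8k/t$. Consequently

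$$\|(I-\mu U)^{-1}\|=\Big\|\sum_iX^i(I-\mu U_0)^{-1}\Big\|\le3M^{32k/t}.$$

As $\|P\|\|W\|\le M^3$, the first bound follows. The second follows in the same way from the lower triangular part. ∎

Taking $\zeta=0$ gives $\|Q_{l,j}\|\le K$. To construct a model we let $\zeta$ range over the unit circle, where $S_j(\zeta)^{-1}=S_j(1/\zeta)$. Define

$$\Theta_0=I,\quad\Theta_j=S_1\cdots S_j,\quad \hat p_j=\Theta_{j-1}p_j,\quad \hat w_j^T=w_j^T\Theta_{j-1}^{-1}. \tag{2.1}$$

This is an oblique form of the classical construction of orthonormal functions from Blaschke–Potapov products. By Lemma 2.2, $\|\Theta_j^{\pm1}\|\le K$.

The functions $\hat p_j$ and $\hat w_j$ are polynomials of degree at most $k$ in $\zeta$ and $1/\zeta$, respectively. We identify them with their coefficient vectors, which have length $n(k+1)$ and, by Parseval's identity, norm at most $KM$. Multiplication by $A$ becomes $A_0=\operatorname{diag}(A,\dots,A)$.

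The bilinear product of two such coefficient vectors is the constant term of $\hat w_i^T(\zeta)\hat p_j(\zeta)$. Since $w_i^TS_i=\zeta w_i^T$ and $S_j^{-1}p_j=\zeta^{-1}p_j$, this function contains only positive powers if $i<j$ and only negative powers if $i>j$. It equals one if $i=j$. Thus the coefficient vectors are exactly biorthogonal.

Next we estimate their residuals in (1.3). Put

$$\mu=\zeta-1,\quad\mu'=\zeta^{-1}-1,\quad\xi_j=\beta_jw_j^Tp_{j+1},\quad\xi_j'=\gamma_jw_{j+1}^Tp_j,$$

$$X_j=\beta_jp_{j+1}w_j^T,\qquad Y_j=\gamma_jp_jw_{j+1}^T,\qquad B_j=A+\mu X_j+\mu'Y_j,$$

with $X_0=Y_0=0$ and $\xi_0=\xi'_0=0$. Using $Y_{j-1}P_j=Y_{j-1}$, $P_jY_j=Y_j$ and $\zeta\mu'=-\mu$, we find

$$\begin{aligned}B_{j-1}S_j&=A+\mu(AP_j+X_{j-1}-Y_{j-1})+\mu^2\xi_{j-1}P_j,\\ S_jB_j&=A+\mu(P_jA+X_j-Y_j)+\mu^2\xi_jP_j.\end{aligned}$$

By (1.3) the difference is

$$D_j=B_{j-1}S_j-S_jB_j=\mu(f_jw_j^T-p_jg_j^T)+\mu^2(\xi_{j-1}-\xi_j)P_j, \tag{2.2}$$

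so $\|D_j\|\le9M^3\epsilon$. Without errors, (2.2) is an isospectral relation of the kind used by Moser and Veselov (1991). With errors it telescopes to

$$\mathcal E_j:=A-\Theta_jB_j\Theta_j^{-1}=\sum_{i=1}^j\Theta_{i-1}D_i\Theta_i^{-1},\qquad\|\mathcal E_j\|\le9jK^2M^3\epsilon. \tag{2.3}$$

We have

$$B_{j-1}p_j=\zeta^{-1}\gamma_{j-1}p_{j-1}+\alpha_jp_j+\beta_jp_{j+1}+f_j+\mu\xi_{j-1}p_j.$$

Moreover, $\Theta_{j-1}p_{j-1}=\zeta\hat p_{j-1}$ and $\beta_j\hat p_{j+1}=\Theta_{j-1}(\beta_jp_{j+1}+\mu\xi_jp_j)$. These identities and their left counterparts show that the vectors (2.1) satisfy (1.3) for $A_0$ with residuals

$$\begin{aligned}\hat f_j&=\Theta_{j-1}\big(f_j+\mu(\xi_{j-1}-\xi_j)p_j\big)+\mathcal E_{j-1}\hat p_j,\\ \hat g_j^T&=\big(g_j^T+\mu'(\xi'_{j-1}-\xi'_j)w_j^T\big)\Theta_{j-1}^{-1}+\hat w_j^T\mathcal E_{j-1}.\end{aligned}$$

Both have norm at most $9K^3M^5\epsilon$.

We remove the residuals as in Kahan *et al.* (1982). Let $\hat P,\hat W,F,G$ have the columns $\hat p_j,\hat w_j,\hat f_j,\hat g_j$ $(j\le k)$. By biorthogonality, $\hat W^TF$ and $G^T\hat P$ both equal $\hat W^TA_0\hat P$ minus the tridiagonal matrix of coefficients. Hence

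$$E=-F\hat W^T-\hat PG^T(I-\hat P\hat W^T)$$

satisfies $E\hat P=-F$ and $\hat W^TE=-G^T$. Its norm is at most $9K^4M^7(2+K^2M^3)\epsilon\le K^6M^{12}\epsilon$. We have proved the following result.

THEOREM 2.1. *Let $M\ge\max(k,6)$, $t\ge4$ and $K=M^{5+32k/t}$. Every run of length $k$ with parameters $(M,\epsilon)$, $\epsilon=M^{-t}$, satisfies*

$$\|Q_{l,j}\|\le K\qquad(1\le j\le l\le k).$$

*It has an exact model with $k+1$ copies of $A$, whose starting vectors are $p_1$ and $w_1$ extended by zeros, and for which*

$$\|E\|\le K^6M^{12}\epsilon,\qquad\|\hat p_j\|,\ \|\hat w_j\|\le KM.$$

In particular, errors $\delta_j$ added to the iterates change $x_k$ by at most $K\sum_j\|\delta_j\|$.

## 3. Sharpness of the error bounds

Now let $M\ge k^{10}$, $4\le t\le k/12$ and $\epsilon=M^{-t}$. Set

$$\tau=M^{1/10},\quad\sigma=\tau^{-3},\quad N=\lceil5t\rceil,\quad\beta=\tau^{1/N},\quad m=k+1.$$

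Then $\tau\ge k\ge48$, $N\le6t\le k/2$, and

$$\beta-1\ge1/N\ge\sigma,\qquad N\beta\sigma\le1/96,\qquad\sigma^N\le M^{-2}\epsilon. \tag{3.1}$$

Let $e_j$ be the unit vectors of $\mathbb C^m$, let $Z$ be the lower shift matrix, and let $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j=e^{2\pi\mathrm ij/N}$. The matrix $B=\Lambda+\beta Z$ satisfies $(B-\lambda_jI)e_j=\beta Ze_j$. Any $N$ consecutive $\lambda_j$ are the roots of $z^N-1$, and therefore

$$B^N=I+\tau Z^N. \tag{3.2}$$

The superdiagonal of $B$ is zero, so we first replace $B$ by a tridiagonal matrix allowed by (1.5). We use the submultiplicative norm

$$\|X\|_*=\sum_d\sigma^{-d}\max_i|X_{i,i+d}|.$$

It dominates the spectral norm on upper triangular matrices. Also $\|Z\|_*=\sigma$ and $\|Z^T\|_*=1/\sigma$.

LEMMA 3.1. *There are a unit upper triangular $V$ and a diagonal $\Delta$ with $\|V-I\|_*\le1/2$ and $\|\Delta\|\le\beta\sigma$ such that $J=B+\Delta+\sigma^2Z^T$ satisfies $\|BV-VJ\|\le\sigma^N$.*

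PROOF. Let $V=I+X$, where $X$ is supported on the diagonals $1,\dots,N-1$, and let $\Delta$ be the diagonal part of $\beta(ZX-XZ)$. Then

$$BV-VJ=\Lambda X-X\Lambda+\beta(ZX-XZ)-\Delta-X\Delta-\sigma^2VZ^T$$

is supported on the diagonals $1,\dots,N$. It vanishes on the first $N-1$ of them if

$$X_{ij}=\frac{\big(X\Delta+\sigma^2VZ^T-\beta(ZX-XZ)\big)_{ij}}{\lambda_i-\lambda_j}\qquad(0<j-i<N).$$

On the ball $\|X\|_*\le1/2$ we have $\|\Delta\|\le\beta\sigma$. There the matrix in the numerator has $*$-norm at most $3\beta\sigma$ and Lipschitz constant at most $5\beta\sigma$. The denominators have modulus at least $1/N$. By (3.1) the right side is a contraction of the ball into itself. At its fixed point only the $N$-th diagonal of $-\sigma^2VZ^T$ remains, and its norm is at most $\sigma^N$. ∎

Adjoin $N$ orthonormal basis vectors $u_1,\dots,u_N$ to $\mathbb C^m$, put $u_0=e_1$, and define

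$$Ae_j=Be_j\ \ (j<m),\qquad Ae_m=\lambda_me_m+\beta u_N,\qquad Au_i=\sigma u_{i-1}\ \ (1\le i\le N).$$

Thus $A=(\Pi+\Lambda')\operatorname{diag}(\beta I_m,\sigma I_N)$, where $\Pi$ is a cyclic permutation and $\|\Lambda'\|=1/\beta$. Hence

$$\|A\|\le2\tau,\qquad\|A^{-1}\|\le(N+1)/\sigma\le\tau^4. \tag{3.3}$$

Define $Y:\mathbb C^{m+N}\to\mathbb C^m$ by $Ye_j=B^Ne_j$ and $Yu_i=\sigma^iB^{N-i}e_1$. Evaluation on the basis gives

$$YA-BY=\beta\sigma^Ne_1e_m^T.$$

If the last entry of $y\in\mathbb C^m$ is zero, then $\|By\|\ge(\beta-1)\|y\|\ge\sigma\|y\|$. Therefore $\|Yu_i\|\le\|B^Ne_1\|\le1+\tau$, and $\|Y\|\le\tau^2$.

Take $p_j=Ve_j$, $w_j^T=e_j^TV^{-1}Y$ and the coefficients of $J$. Since $\|V\|_*\le3/2$ and $\|V^{-1}\|_*\le2$, these satisfy (1.3) with $\|f_j\|\le\sigma^N$ and $\|g_j\|\le5\tau^2\sigma^N$. By (3.2), the matrix $\mathcal G=(w_i^Tp_j)$ is

$$\mathcal G=I+\tau V^{-1}Z^NV,\qquad\|\mathcal G-I\|_*\le3\tau\sigma^N. \tag{3.4}$$

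In particular its entries next to the diagonal are at most $3\tau^4\sigma^N$ in modulus. Now divide each $w_j$ by $\mathcal G_{jj}$. Then $\|w_j\|\le4\tau^2$, and all errors in (1.4) are at most $2\tau^5\sigma^N\le\epsilon$. As $\beta_j=\beta$ and $\gamma_j=\tau^{-6}$, we have a run with parameters $(M,\epsilon)$.

To estimate its error matrices, let $L$ be the strictly lower triangular part of $(w_i^Tp_j)$. By (3.4), $I+L$ differs from $\tau V^{-1}Z^NV$ by at most $2$ in norm. It therefore has $m-N$ singular values not less than $\tau/3-2\ge\tau/4$. Its determinant is one, so

$$\|(I+L)^{-1}\|\ge(\tau/4)^{(m-N)/N}\ge M^{k/(240t)}.$$

Expanding (1.2) shows that the entry $(l,j)$ of $(I+L)^{-1}$ is $-w_l^TQ_{l-1,j+1}p_j$ for $l>j$, an empty product being $I$. Since $6m\tau^2\le M$, we obtain

$$\max_{1\le j\le l\le k}\|Q_{l,j}\|\ge M^{k/(240t)-1}. \tag{3.5}$$

Next consider any exact model with $\|E\|\le1/M$. We even allow its coefficients $\hat\alpha_j,\hat\beta_j,\hat\gamma_j$ to differ from those of the run by up to $1/M$. By (3.3), $\|\hat A^{-1}\|\le2\tau^4$. Define numbers $y_j$ by

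$$y_0=0,\qquad y_1=1,\qquad\hat\beta_jy_{j+1}+\hat\alpha_jy_j+\hat\gamma_{j-1}y_{j-1}=0.$$

Here $|\hat\beta_j|\ge\beta-\sigma$, $|\hat\alpha_j|\le1+2\beta\sigma$ and $|\hat\gamma_j|\le\sigma$. The number $\theta=(1+4\beta\sigma)/\beta$ satisfies

$$\theta^N\le2/\tau,\qquad(\beta-\sigma)\theta\ge1+2\beta\sigma+\sigma/\theta.$$

Hence $|y_j|\le\theta^{j-1}$ by induction. For $\hat y=\sum_{j\le k}y_j\hat w_j$ we have

$$\hat y^T\hat p_1=1,\qquad\hat y^T\hat A=\hat\gamma_ky_k\hat w_{k+1}^T-\hat\beta_ky_{k+1}\hat w_k^T.$$

It follows that $1\le6\tau^5\theta^{k-1}\|\hat p_1\|\max_j\|\hat w_j\|$, and so

$$\|\hat p_1\|\max_j\|\hat w_j\|\ge M^{k/(240t)-1}. \tag{3.6}$$

THEOREM 3.1. *Let $M\ge k^{10}$ and $4\le t\le k/12$. There are a complex matrix $A$ of order at most $2k$ and condition number at most $M$, and a run of length $k$ with parameters $(M,M^{-t})$, for which* (3.5) *holds. Every exact model with $\|E\|\le1/M$ satisfies* (3.6)*, even if it only has to reproduce the coefficients to within $1/M$.*

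For $M\ge k^{10}$, Theorems 2.1 and 3.1 determine the critical precision up to a constant factor. If $t\ge100\sqrt k$, then the error matrices and the vectors of a suitable model have norm at most $\epsilon^{-1/12}$, and $\|E\|\le\epsilon^{1/2}$. If $4\le t\le\sqrt k/20$, then the quantities in (3.5) and (3.6) can be at least $1/\epsilon$. A single error of size $\epsilon$ in an iterate can then grow to size one.

## 4. Failure of backward stability

Theorem 3.1 leaves open the possibility of an accurate model whose later vectors are very large. We now construct a run for which this too is impossible.

The coefficients will form a skew-symmetric tridiagonal matrix with a slowly decreasing damping term. The damping makes reflections from the first row exponentially small, much like the absorbing layers used in wave computations (Bérenger (1994)). This allows the same coefficients to arise from a matrix $A$ whose resolvent is bounded near the origin. A tiny change in one late coefficient creates a reflection which no such resolvent can reproduce.

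We begin with the constants. By the two-constants theorem there is an absolute $\kappa\in(0,1)$ with the following property. If $h$ is holomorphic with $|h|\le b_1$ on $|z|\le\omega$, and $|h|\le b_0\le b_1$ on $|z-\omega/2|\le\omega/4$, then

$$|h(z)|\le b_0^\kappa b_1^{1-\kappa}\qquad(|z|\le\omega/2). \tag{4.1}$$

For large $k$ put

$$s=(k/C_0)^{1/3},\qquad\omega=\frac1{10s^2},\qquad\rho=\frac{\kappa\omega}{200},\qquad l=\lceil1250s^3/\kappa\rceil.$$

The absolute constant $C_0$ is chosen so large that the second of the inequalities

$$\kappa l\omega\ge125s,\qquad k\rho\ge17(l\omega+5s) \tag{4.2}$$

holds. In particular $l<k$. A quantity is *negligible* if it is bounded by $Ce^{-cs}$ with absolute positive constants. Square roots of negligible quantities, and their products with fixed powers of $s$, are negligible. Throughout, $s$ is sufficiently large.

Let

$$q(y)=\frac1{10(1+e^y)},\qquad q_j=q(j/s).$$

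Then $|q(y)|\le1/10$ for $|\operatorname{Im}y|<1$. Also $q_j\ge1/40$ for $1\le j\le s$, and $\sum_{j\ge1}q_j\le s/10$.

Let $J$ now be the tridiagonal matrix of order $2k$ with diagonal $-q_j$, subdiagonal $1$ and superdiagonal $-1$. Its numerical range lies in the rectangle

$$\mathcal R=\{-1/10\le\operatorname{Re}z\le0,\ |\operatorname{Im}z|\le2\}.$$

Thus $R(z)=(zI-J)^{-1}$ satisfies $\|R(z)\|\le1/\operatorname{dist}(z,\mathcal R)$. For $\operatorname{Re}z>0$ define

$$a_0^-=a_{2k+1}^+=0,\qquad a_j^\pm=1/(z+q_j+a_{j\pm1}^\pm).$$

Elimination from the two ends of $zI-J$ gives

$$\begin{gathered}R_{jj}=\frac1{z+q_j+a_{j-1}^-+a_{j+1}^+},\qquad R_{j+1,j}=a_{j+1}^+R_{jj},\\ R_{j1}=a_1^+\cdots a_j^+,\qquad R_{ij}=(-1)^{i+j}R_{ji}.\end{gathered} \tag{4.3}$$

LEMMA 4.1. *Let $u_i=1/(y_i+u_{i-1})$ for $1\le i\le d$, where $\operatorname{Re}u_0\ge0$ and $\operatorname{Re}y_i\ge\delta>0$. Then $|u_1\cdots u_d|\le1/\delta$. If also $\operatorname{Re}y_i\le1$ and the real parts of $u_0,\dots,u_d$ lie in $[1/2,2]$, then*

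$$\tfrac14e^{-2Y}\le|u_1\cdots u_d|^2\le4e^{-Y/3},\qquad Y=\sum_i\operatorname{Re}y_i.$$

PROOF. We have $\operatorname{Re}u_i=|u_i|^2(\operatorname{Re}y_i+\operatorname{Re}u_{i-1})$. Hence $0<\operatorname{Re}u_i\le|u_i|\le1/\delta$, and

$$|u_1\cdots u_d|^2\le\operatorname{Re}u_d/\operatorname{Re}y_1\le\delta^{-2}.$$

The second assertion follows from

$$|u_1\cdots u_d|^2=\frac{\operatorname{Re}u_d}{\operatorname{Re}u_0}\prod_i\Big(1+\frac{\operatorname{Re}y_i}{\operatorname{Re}u_{i-1}}\Big)^{-1}$$

and the inequalities $e^{y/3}\le1+y/2$ and $1+2y\le e^{2y}$ for $0\le y\le1$. ∎

The next lemma says that, up to a negligible error, the entries of $R$ near the diagonal continue across the imaginary axis. Its proof uses an iteration on shrinking strips, as in Neishtadt (1984).

LEMMA 4.2. *For $i,j\le k+1$ with $|i-j|\le1$ there are holomorphic functions $\tilde R_{ij}$ on $|z|<1/40$, bounded by $3$, such that $R_{ij}-\tilde R_{ij}$ is negligible on the part of this disc where $\operatorname{Re}z\ge\rho$. On that part, $1/2\le\operatorname{Re}a_j^+\le2$ for $j\le k+2$.*

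PROOF. The function $\chi(u)=\sqrt{1+u^2/4}-u/2$ satisfies $\chi(0)=1$, $1/\chi-\chi=u$ and $|\chi'|\le1$ for $|u|\le1/2$. Fix a sign and write $\nabla g(y)=g(y\pm1/s)-g(y)$. For $|z|<1/10$ set

$$g_0=1,\qquad g_{i+1}=\chi(z+q+\nabla g_i).$$

If $|g|\le d$ on a horizontal strip, Cauchy's estimate gives $|\nabla g|\le d/2$ after the half-width is reduced by $2/s$. By induction, on the strip $|\operatorname{Im}y|<1-2i/s$,

$$|\nabla g_i|\le1/5,\qquad|g_{i+1}-g_i|\le2^{-i}/5.$$

Take $i=\lfloor s/3\rfloor$ and $r_j^\pm=g_{i+1}(j/s)$. These functions are holomorphic in $z$ and satisfy

$$|r_j^\pm-1|\le2/5,\qquad1/r_j^\pm=z+q_j+r_{j\pm1}^\pm+d_j^\pm,$$

where $d_j^\pm=\nabla(g_i-g_{i+1})(j/s)$ is negligible.

Let $\operatorname{Re}z\ge\rho$. We have

$$a_j^\pm-r_j^\pm=a_j^\pm r_j^\pm\big(r_{j\pm1}^\pm-a_{j\pm1}^\pm+d_j^\pm\big).$$

Iterate this identity up to the appropriate end of the matrix. By Lemma 4.1, a product of consecutive factors $a_i^\pm r_i^\pm$ has modulus at most

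$$\frac2\rho\exp\Big(-\frac16\sum_i(\rho/2+q_i)\Big).$$

The total contribution of the $d_i^\pm$ is therefore negligible. For the minus sign and $j>s$, the boundary term is negligible because $\sum_{i\le j}q_i\ge\lfloor s\rfloor/40$. For the plus sign and $j\le k+2$, it is negligible because $(k-1)\rho/2\ge s$. In these ranges $a_j^\pm-r_j^\pm$ is negligible, which proves the last assertion.

For $j\le s$ the function $a_j^-$ is itself holomorphic with nonnegative real part on $|z|<1/40$, since there $\operatorname{Re}(z+q_i)>0$ for $i\le s$. Put $\tilde a_j=a_j^-$ for $j\le s$ and $\tilde a_j=r_j^-$ otherwise, and define

$$\tilde R_{jj}=\frac1{z+q_j+\tilde a_{j-1}+r_{j+1}^+},\qquad\tilde R_{j+1,j}=-\tilde R_{j,j+1}=r_{j+1}^+\tilde R_{jj}.$$

The denominator has real part at least $1/2$. Comparison with (4.3) completes the proof. ∎

We also need a bounded function which is nearly zero close to the origin and nearly one away from it. On the strip $\Sigma=\{-1/2\le\operatorname{Re}z\le\omega\}$ put

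$$u=z-\omega,\qquad y=e^{s(u+u^2)},\qquad\phi(z)=\exp\Big(1-\frac{1+1/s}{1+1/s-y}\Big).$$

There $\operatorname{Re}(u+u^2)\le-|u|^2/3$. Hence $|y|\le1$ and $|\phi|\le e$, and $\phi-1$ is negligible for $|z|\ge1/50$. If $z\in\Sigma$ and $|z|\le4\omega$, then $|1-y|\le s|u+u^2|\le1/s$. The fraction then has real part at least $s/4$, so $\phi$ is negligible.

Let $\Gamma$ be the positively oriented boundary of the rectangle $-1/4\le\operatorname{Re}z\le\rho$, $|\operatorname{Im}z|\le3$. Let $\mathcal C$ be the part of $\Gamma$ where $|z|\ge3\omega$, and let

$$D=\{-1/2<\operatorname{Re}z<2\rho,\ |\operatorname{Im}z|<4,\ |z|>2\omega\}.$$

Denote by $\mathcal B$ the Hilbert space of holomorphic functions $D\to\mathbb C^{2k}$ that are square integrable with respect to area. The mean value property gives $\|F(z)\|\le\|F\|/\operatorname{dist}(z,\partial D)$ for $F\in\mathcal B$.

Divide $\mathcal C$, symmetrically about the real axis, into $O(1/\rho)$ segments of length at most $\rho/2$. We call their midpoints *nodes*. Let $\mathcal I[H]$ be the value obtained from $(2\pi\mathrm i)^{-1}\int_{\mathcal C}H\,dz$ by replacing $H$, on each segment, by the first $\lceil s\rceil$ terms of its Taylor series at the node.

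LEMMA 4.3. *For $i,j\le k+1$ with $|i-j|\le1$, the number $\mathcal I[\phi R_{ij}]-\delta_{ij}$ is negligible. Moreover, there is a negligible $\eta>0$ such that*

$$\|\mathcal I[\phi F]\|\le\eta^2\|F\|\qquad(F\in\mathcal B). \tag{4.4}$$

PROOF. The curve $\mathcal C$ has distance at least $\rho$ from $\mathcal R$ and from $\partial D$. On its $\rho/2$-neighbourhood we have $\|R\|\le2/\rho$ and $\|F(z)\|\le2\|F\|/\rho$. By Cauchy's estimate the error of the rule $\mathcal I$ is $O(2^{-s})$ times the supremum of the integrand on this neighbourhood. It is thus enough to treat the exact integrals.

Since $\phi$ is negligible on $\Gamma\setminus\mathcal C$ and $(2\pi\mathrm i)^{-1}\int_\Gamma R\,dz=I$, the first assertion reduces to showing that $\int_\Gamma(\phi-1)R_{ij}\,dz$ is negligible. The part where $|z|\ge1/50$ is negligible. On the remaining segment we replace $R_{ij}$ by $\tilde R_{ij}$, using Lemma 4.2. We then move the path to the arc $|z|=1/50$, $\operatorname{Re}z\le\rho$, on which $\phi-1$ is negligible.

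For (4.4), close $\mathcal C$ by the arc $|z|=3\omega$, $\operatorname{Re}z\le\rho$. The enclosed region lies in $D$, so the closed integral of $\phi F$ vanishes. On the added arc $\phi$ is negligible and $\|F(z)\|\le\|F\|/\rho$. ∎

We can now define the matrix. Let $\mathcal N$ consist of the pairs $(F_1,F_2)\in\mathcal B\oplus\mathcal B$ for which

$$\eta F_1-(zI-J)F_2$$

vanishes to order at least $\lceil s\rceil$ at every node. This is a closed subspace of codimension $O(ks/\rho)=O(k^2)$. It is invariant under multiplication by bounded scalar holomorphic functions on $D$.

Let $A$ be multiplication by $z$ on the Hilbert space $(\mathcal B\oplus\mathcal B)/\mathcal N$. Then

$$\|A\|\le5,\qquad\|(\lambda I-A)^{-1}\|\le1/\operatorname{dist}(\lambda,D)\quad(\lambda\notin\overline D). \tag{4.5}$$

Writing $[F_1,F_2]$ for the class of a pair, and $e_j$ for constant unit vectors, define

$$p_j=[e_j,0],\qquad w_j^T[F_1,F_2]=e_j^T\,\mathcal I\big[\phi\,(RF_1-F_2/\eta)\big].$$

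The functional is well defined because $RF_1-F_2/\eta=\eta^{-1}R\,(\eta F_1-(zI-J)F_2)$. We have $\|p_j\|\le3$ and, by (4.4), $\|w_j\|=O(\rho^{-2})=O(k^{4/3})$.

The pair $((zI-J)e_j,\eta e_j)$ belongs to $\mathcal N$. Hence

$$Ap_j-\sum_iJ_{ij}p_i=[(zI-J)e_j,0]=[0,-\eta e_j],$$

which has norm at most $3\eta$. For the left recurrence we have

$$\Big(w_j^TA-\sum_iJ_{ji}w_i^T\Big)[F_1,F_2]=e_j^T\,\mathcal I\big[\phi\,(F_1-(zI-J)F_2/\eta)\big].$$

By (4.4) this functional has norm $O(\eta)$. Finally $w_i^Tp_j=\mathcal I[\phi R_{ij}]$, which is covered by Lemma 4.3.

After dividing $w_j$ by $w_j^Tp_j$, we obtain a run of length $k$ with $M=k^2$, negligible $\epsilon$, and

$$\alpha_j=-q_j,\qquad\beta_j=1,\qquad\gamma_j=-1.$$

The conjugation $F(z)\mapsto\overline{F(\bar z)}$ preserves $\mathcal N$, commutes with $A$, fixes $p_j$ and conjugates the values of $w_j^T$. In an orthonormal basis fixed by it, all the data are real.

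Replacing $\alpha_l$ by $\alpha_l+e^{-s}$, and keeping the vectors, gives a second run with negligible $\epsilon$. Its coefficients are those of $J'=J+e^{-s}e_le_l^T$. We show that the two runs cannot both have exact models with

$$\|E\|\le\rho/2,\qquad\|\hat p_1\|\|\hat w_1\|\le e^s. \tag{4.6}$$

Suppose that they do. Mark the second model by primes and put

$$h(z)=(\hat w_1')^T(zI-\hat A')^{-1}\hat p_1'-\hat w_1^T(zI-\hat A)^{-1}\hat p_1.$$

By (4.5) and (4.6), $h$ is holomorphic and $|h|\le4e^s/\rho$ wherever $\operatorname{dist}(z,D)\ge\rho$. This includes the sets $|z|\le\omega$, $\operatorname{Re}z\ge3\rho$ and $|z|\ge6$.

The corresponding difference for the tridiagonal matrices is

$$h_0(z)=\big((zI-J')^{-1}-(zI-J)^{-1}\big)_{11}=\frac{e^{-s}R_{1l}R_{l1}}{1-e^{-s}R_{ll}}.$$

It has modulus at most one where $\operatorname{dist}(z,\mathcal R)\ge\rho$. For $|z|\le\omega$ and $x=\operatorname{Re}z\ge\rho$, Lemma 4.2 allows us to apply Lemma 4.1 to $R_{l1}=a_1^+\cdots a_l^+$, with $lx\le Y\le lx+s/10$. This gives

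$$e^{-2s-2lx}\le|h_0(z)|\le e^{-lx/3}. \tag{4.7}$$

The exact recurrences and biorthogonality imply $\hat w_1^T\hat A^i\hat p_1=(J^i)_{11}$ for $0\le i\le k$, and likewise for the second model. Thus $h-h_0=O(z^{-k})$ at infinity. Moreover $|h-h_0|\le e^{2s}$ for $|z|\ge6$ and for $\operatorname{Re}z\ge3\rho$.

The maximum principle, applied to $z^k(h-h_0)$, gives $|h-h_0|\le e^{2s-k}$ for $|z|\ge17$. The three-lines theorem on the strip $3\rho\le\operatorname{Re}z\le17$, together with (4.2), now yields

$$|h-h_0|\le e^{2s-k\rho/17}\le e^{-3s-l\omega}\qquad(4\rho\le\operatorname{Re}z\le17). \tag{4.8}$$

By (4.7) and (4.8), $|h|\le2e^{-l\omega/12}$ on $|z-\omega/2|\le\omega/4$. Since $|h|\le e^{2s}$ on the whole disc $|z|\le\omega$, inequality (4.1) gives

$$|h(4\rho)|\le2e^{2s-\kappa l\omega/12}.$$

On the other hand, (4.7) and (4.8) at the point $4\rho$ give

$$|h(4\rho)|\ge\tfrac12e^{-2s-8l\rho}=\tfrac12e^{-2s-\kappa l\omega/25}.$$

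These inequalities imply $\kappa l\omega/25\le4s+\log4$, contrary to (4.2).

Hence one of the two runs has no model satisfying (4.6). Since $s$ is proportional to $k^{1/3}$, while $\rho$ and $\omega$ are proportional to $k^{-2/3}$, we have proved the following theorem.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$ there are a real matrix $A$ of order $O(k^2)$, with $\|A\|\le5$ and $\|A^{-1}\|=O(k^{2/3})$, and a real run of length $k$ with parameters*

$$M=k^2,\qquad\epsilon=\exp(-ck^{1/3}),$$

*such that every real or complex exact model with $\|\hat p_1\|\|\hat w_1\|\le1/\epsilon$ satisfies*

$$\|E\|>ck^{-2/3}=\frac{c^3}{\log^2(1/\epsilon)}.$$

The theorem restricts neither the number of copies of $A$ nor the later vectors of the model. It covers, in particular, every model that retains the starting vectors of the run. For such models no bound of the form $\|E\|\le(nkM)^C\epsilon^a$, with fixed $C$ and $a>0$, can hold for all runs.

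Unlike Theorem 3.1, this result requires the coefficients to be reproduced exactly, as they are in Greenbaum's theorem. For models with unrestricted later vectors, Theorems 2.1 and 4.1 place the necessary number of digits between the orders $k^{1/3}$ and $k^{1/2}\log k$ when $M=k^2$. We have not determined the exact order in that case.
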